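# A Short Proof of a Corrected Guarantee for Budgeted Adaptive Influence Maximization: A Remaining-Budget Induction Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In budgeted adaptive influence maximization, seeds of different costs are bought one at a time, and each cascade is observed before the next purchase. Guo, Feng, Zhang and Wang state that their MAPLE framework has expected approximation ratio $\frac{\beta}{1+\beta}(1-e^{-\alpha})$ in the independent cascade model with full-adoption feedback. Their argument assumes that, in expectation, each greedy step attains an $\alpha$ fraction of the best influence-to-cost ratio and the single-seed step attains a $\beta$ fraction of the best influence.

We show that these assumptions do not imply the ratio, even on a graph without edges. We then prove the same ratio under the same assumptions after one change: a proposed node is accepted with a probability determined by its cost, and is otherwise redrawn. No change is needed if the greedy guarantee holds conditionally on the cost of the proposed node, as it does for uniform costs. The proof is one short induction. We also show that their node selector CASE can violate the greedy assumption, and we give a selector that satisfies it for every $\alpha<1$. We do not decide whether the ratio holds for MAPLE with CASE exactly as printed.

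## 1 INTRODUCTION

Influence maximization asks which users of a network should be recruited to start the largest cascade [11]. In the budgeted adaptive version (BAIM), users have different prices, the total payment may never exceed $B$, and each choice may depend on earlier cascades.

Influence is usually estimated by sampling, so a practical greedy step is random and sometimes poor. For uniform costs, Huang et al. [10] showed that it suffices for each step to be good *in expectation*. The main theorem of Guo et al. [7, Theorem 3.5] extends this to arbitrary costs. Its proof scales the costs to integers, slices the budget into units, introduces a randomly rounded policy at every budget level, and solves a recurrence between the levels.

We set out to simplify that proof and found that the statement needs a correction. A rare bad choice can consume the whole budget, and an average of influence-to-cost ratios does not register this. Once expensive proposals are suitably discounted, a much shorter argument applies.

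Our contributions, all for the independent cascade model with full-adoption feedback, are as follows.

- **A counterexample.** With non-uniform costs, the assumptions of [7] give MAPLE no constant ratio (Proposition 2.2).
- **A short proof of the corrected theorem.** With one acceptance coin added to node selection, those assumptions give exactly the ratio $\frac{\beta}{1+\beta}(1-e^{-\alpha})$ for all positive costs (Theorem 3.4). The coin is unnecessary when the greedy guarantee holds conditionally on cost. The proof uses no integer scaling, budget slicing or rounded policies, and it quotes no earlier lemma.
- **A valid selector.** The selector CASE of [7] can violate the greedy assumption (Appendix A.2). A short sampling rule satisfies it for every $\alpha<1$ (Lemma 3.5).

Thus we do not prove the theorem of [7] verbatim. As a statement about every selector allowed by its assumptions, it is false. For the particular selector CASE, used as printed, we neither prove nor refute it.

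## 2 PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Node costs $c(v)>0$ are real, with extreme values $c_{\min}$ and $c_{\max}$. We assume that $V_B=\{v:c(v)\le B\}$ is nonempty and that $\alpha,\beta\in(0,1]$.

### 2.1 Influence Propagation and Realization

Each edge is *live* independently with a given probability. Seeding a node activates every node reachable from it along live edges, and reveals the states of all edges leaving those nodes. A *partial realization* $\psi$ records the seeds and observations so far. The *residual graph* $G_\psi$ is induced by the inactive nodes.

Let $\Delta(v\mid\psi)$ be the expected number of nodes newly activated by seeding $v$ at $\psi$. It is zero if $v$ is active. Given $\psi$, no live edge leaves the active set, and the edges of $G_\psi$ are still independent with their original probabilities. So for inactive $v$, $\Delta(v\mid\psi)$ is the expected number of nodes reachable from $v$ in $G_\psi$. Deleting nodes cannot increase this number, and hence

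$$\Delta(v\mid\psi')\le\Delta(v\mid\psi)\qquad\text{whenever }\psi'\text{ extends }\psi. \tag{1}$$

### 2.2 Budgeted Adaptive Influence Maximization

A policy is *feasible* if it spends at most $B$ in every run. It may seed an active node, although this achieves nothing. A *candidate* at $\psi$ is an inactive node of $V_B$. Table 1 defines the quantities we use.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $\rho(\psi)$ | the maximum of $\Delta(v\mid\psi)/c(v)$ over candidates, or $0$ if there are none |
| $M$ | the best single-seed influence, $\max_{v\in V_B}\Delta(v\mid\emptyset)$ |
| $\mathrm{OPT}(\psi)$ | the largest expected number of further activations from $\psi$, given a **fresh** budget $B$ |
| $\mathrm{OPT}$ | the optimum of BAIM, namely $\mathrm{OPT}(\emptyset)$ |

### 2.3 Existing Solutions

A *selector* takes a partial realization with at least one candidate and returns a random candidate. Each call uses fresh randomness, independent of the edge states.

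**Definition 2.1** ([7, Definition 3.1]). A selector is *expected $\alpha$-approximate* if, at every $\psi$, its output $u$ satisfies

$$\mathbb E\left[\frac{\Delta(u\mid\psi)}{c(u)}\right]\ge\alpha\rho(\psi).$$

**Algorithm 1: MAPLE** [7]. Run CaGreedy with probability $\frac{\beta}{1+\beta}$, and run MIS otherwise.

- **CaGreedy.** Set $b\leftarrow B$. While a candidate exists, obtain $u$ from the selector. If $c(u)>b$, stop. Otherwise seed $u$, observe its cascade, and set $b\leftarrow b-c(u)$.
- **MIS.** Seed one random node $v\in V_B$ with $\mathbb E[\Delta(v\mid\emptyset)]\ge\beta M$.

Definition 2.1 is the only property of the selector used in the proof of [7, Theorem 3.5]. It is not sufficient.

**Proposition 2.2.** *For every $\alpha<1$ and integer $k\ge2$, there are an instance with $\mathrm{OPT}=k$ and an expected $\alpha$-approximate selector for which MAPLE has expected spread at most $1/(1-\alpha)$.*

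*Proof.* Take $B=k$ and a graph without edges, having $k$ nodes of cost $1$ and one node $z$ of cost $k$. Then $\mathrm{OPT}=k$. While both kinds of candidate exist, the selector returns a cheap node with probability $\alpha$ and $z$ otherwise. In all other states it returns any candidate. This satisfies Definition 2.1.

The first time $z$ is returned, it either does not fit or exhausts the budget. So the number of seeds of CaGreedy is at most the waiting time for $z$, whose mean is at most $1/(1-\alpha)$. MIS has spread $1$. ∎

For $\alpha=0.5$, $\beta=0.8$ and $k=12$, the claimed bound exceeds $2.09$, while the spread is at most $2$. The example also refutes [7, Theorem 3.4]. The faulty step is inequality (9) of that paper, which treats the node being paid for in a given unit of budget as a fresh output of the selector. A node of cost $c$ occupies $c$ units, so this node is biased toward high costs.

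## 3 OUR SOLUTION

Write $y(u)=\alpha c(u)/B$. Our induction needs the following property.

**Definition 3.1 (Balanced Selector).** A selector is *balanced* if, at every $\psi$, its output $u$ satisfies

$$\mathbb E\Big[e^{y(u)}\big(\Delta(u\mid\psi)-\alpha\rho(\psi)c(u)\big)\Big]\ge0. \tag{2}$$

Definition 2.1 is the same inequality with weight $1/c(u)$ in place of $e^{y(u)}$. Rejection sampling converts one weight into the other.

**Procedure Thin.** Call the given selector to obtain $u$. Return $u$ with probability

$$a(u)=\frac{c_{\min}\,e^{\alpha c_{\min}/B}}{c(u)\,e^{y(u)}}\in(0,1],$$

and otherwise repeat. Rejected nodes are neither seeded nor paid for. With uniform costs, Thin never rejects.

### 3.1 The Guarantee for MAPLE

We begin with three elementary bounds. Let $\psi_u$ be the random partial realization obtained by seeding $u$ at $\psi$.

**Lemma 3.2.** *For every $\psi$ and every candidate $u$:*

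- *(a)* $\Delta(u\mid\psi)\le\min\{M,\mathrm{OPT}(\psi)\}$;
- *(b)* $\mathrm{OPT}(\psi)\le B\rho(\psi)$;
- *(c)* $\mathrm{OPT}(\psi)\le\Delta(u\mid\psi)+\mathbb E[\mathrm{OPT}(\psi_u)]$.

*Proof.* (a) Use (1), and the fact that seeding $u$ alone is feasible.

(b) Whenever a feasible policy started at $\psi$ seeds a node $v$, its conditional expected gain is at most $\Delta(v\mid\psi)\le\rho(\psi)c(v)$, by (1). The costs sum to at most $B$.

(c) Seed $u$, and then run an optimal policy for $\psi$, showing it only the feedback of its own seeds. Every node that this policy would activate alone becomes active. The second stage is a feasible policy from $\psi_u$. ∎

Let $W(\psi,b)$ be the expected number of further activations made by CaGreedy from $\psi$ with budget $b\ge0$ remaining.

**Lemma 3.3.** *If the selector is balanced, then*

$$W(\psi,b)+M\ \ge\ \big(1-e^{-\alpha b/B}\big)\,\mathrm{OPT}(\psi).$$

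*Proof.* We induct on the number of candidates. If there are none, then $\mathrm{OPT}(\psi)=0$. Otherwise let $u$ be the selected node, and let $W_u$ be the expected number of further activations given $u$. Put

$$O=\mathrm{OPT}(\psi),\qquad \Delta=\Delta(u\mid\psi),\qquad \lambda=e^{-\alpha(b-c(u))/B}.$$

We claim that

$$W_u+M\ \ge\ \Delta+(1-\lambda)(O-\Delta). \tag{3}$$

If $c(u)\le b$, then $\lambda\le1$, and the induction hypothesis gives

$$W_u+M=\Delta+\mathbb E\big[W(\psi_u,b-c(u))+M\mid u\big]\ge\Delta+(1-\lambda)\,\mathbb E[\mathrm{OPT}(\psi_u)\mid u].$$

Now (3) follows from (c). If $c(u)>b$, then $W_u=0$ and $\lambda>1$. In this case (3) follows from (a), since $M\ge\Delta$ and $O\ge\Delta$.

The right side of (3) equals $O-e^{-\alpha b/B}e^{y}(O-\Delta)$, where $y=y(u)$. Averaging over $u$, it remains to show that $\mathbb E[e^y(O-\Delta)]\le O$. By (2), then (b), then $1-y\le e^{-y}$,

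$$\mathbb E\big[e^y(O-\Delta)\big]\le\mathbb E\big[e^y\big(O-yB\rho(\psi)\big)\big]\le O\cdot\mathbb E\big[e^y(1-y)\big]\le O.\qquad∎$$

**Theorem 3.4.** *Consider BAIM in the independent cascade model with full-adoption feedback and arbitrary positive costs. Suppose that the selector of MAPLE is either*

- *(i) Thin applied to any expected $\alpha$-approximate selector, or*
- *(ii) any selector with $\mathbb E[\Delta(u\mid\psi)\mid c(u)]\ge\alpha\rho(\psi)c(u)$ at every $\psi$.*

*Then MAPLE is feasible, and its expected spread is at least*

$$\frac{\beta}{1+\beta}\,\big(1-e^{-\alpha}\big)\,\mathrm{OPT}.$$

*Proof.* Feasibility is immediate. In case (i), let $p$ be the output distribution of the original selector. Thin returns $u$ with probability proportional to $p(u)/(c(u)e^{y(u)})$. So the left side of (2) is a positive multiple of

$$\sum_u p(u)\left(\frac{\Delta(u\mid\psi)}{c(u)}-\alpha\rho(\psi)\right)\ge0.$$

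In case (ii), (2) follows by conditioning on $c(u)$. In both cases Lemma 3.3 applies, and the expected spread is at least

$$\frac{\beta}{1+\beta}\,W(\emptyset,B)+\frac{1}{1+\beta}\,\beta M\ \ge\ \frac{\beta}{1+\beta}\big(1-e^{-\alpha}\big)\mathrm{OPT}.\qquad∎$$

Case (ii) leaves MAPLE unchanged. It includes every expected $\alpha$-approximate selector when costs are uniform. For arbitrary costs, it includes every selector that always attains an $\alpha$ fraction of the best ratio.

### 3.2 The Race Selector

Theorem 3.4 is now fully proved. To implement it we need a selector satisfying Definition 2.1. This property is claimed for CASE in [7, Lemma 3.6], but Appendix A.2 gives a counterexample, so we supply a replacement.

A *reverse-reachable set* (RR-set) [2] consists of the nodes that reach a uniformly random root of $G_\psi$ in a fresh sample of its live edges.

**Algorithm 2: Race.** Put $\epsilon=(1-\alpha)/4$ and $T=4\epsilon^{-2}\ln(n/\epsilon)$. All candidates start with score $0$. Draw independent RR-sets, each time adding $c_{\min}/c(v)$ to the score of every candidate $v$ in the set. As soon as some score is at least $T$, return a candidate with such a score.

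**Lemma 3.5.** *For $\alpha<1$, Race is expected $\alpha$-approximate. If also every node costs at most $B$, one call takes expected time*

$$O\left(\frac{c_{\max}}{c_{\min}}\cdot\frac{n+m}{(1-\alpha)^2}\,\log\frac{n}{1-\alpha}\right).$$

The proof is in Appendix A.1. For $\beta<1$, Race also implements MIS: keep $V_B$ as the candidate set, and use unit costs and parameter $\beta$.

Rejections are inexpensive. Since $a(u)c(u)\ge c_{\min}/e$, each call of the original selector adds at least $c_{\min}/e$, in conditional expectation, to the total cost of the nodes returned by Thin. That total is at most $2B$, including the final node that does not fit. So CaGreedy makes at most $2eB/c_{\min}$ such calls in expectation. When every node costs at most $B$, this gives the running time stated for CaGreedy in [7], with $\log\frac{n}{1-\alpha}$ in place of $\log n$.

## 4 RELATED WORKS

Golovin and Krause [6] introduced adaptive submodularity and analyzed approximate greedy policies with costs. Inequality (1) is theirs, and Lemma 3.2(b) and (c) are forms of their marginal-gain bound and policy concatenation. Combining greedy with a best single item goes back at least to Khuller, Moss and Naor [12].

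The closest earlier result is that of Yuan and Tang [17]. With exact influence values, they obtain the ratio $\frac12(1-1/e)$ for BAIM by choosing between these two policies at random. This is the case $\alpha=\beta=1$ of Theorem 3.4(ii). Like [6] and [7], they slice the budget into slots and compare randomly truncated policies. Parthasarathy [13] treats stochastic costs by a differential analysis. Huang et al. [10] and Esfandiari et al. [5] give recurrences over truncated policies for unit costs. Amanatidis et al. [1] handle non-monotone objectives under a budget, with a weaker constant.

Lemma 3.3 replaces the family of truncated policies by one inequality per seed. It also absorbs the node that does not fit, so no over-budget policy has to be analyzed.

Several of our devices have precedents. Induction over a policy's decision tree is standard in stochastic probing [8]. Exponentially weighted potentials appear in distorted greedy algorithms [9]. Selection with probability inversely proportional to cost appears in Pitt's vertex cover algorithm [15]. Race is a stopping rule in the style of Dagum et al. [3], and Perrault et al. [14] also use cost-scaled thresholds. Its time analysis follows [16]. We have not seen the counterexamples, condition (2), or the induction of Lemma 3.3 elsewhere.

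## 5 CONCLUSION

An expected guarantee on the influence-to-cost ratio does not by itself give MAPLE a constant approximation ratio. After one cost-dependent acceptance step it gives exactly the ratio announced in [7], by a short induction. The guarantee of MAPLE with the printed CASE routine remains undecided.

## A MISSING PROOFS

### A.1 Proof of Lemma 3.5

We use the Chernoff bounds [4]. If $S$ is a sum of independent $[0,1]$-valued variables, $0<\epsilon<1$ and $U\ge\mathbb ES$, then

$$\mathbb P[S\le(1-\epsilon)\mathbb ES]\le e^{-\epsilon^2\mathbb ES/2},\qquad \mathbb P[S\ge(1+\epsilon)U]\le e^{-\epsilon^2U/3}.$$

**Accuracy.** Let $G_\psi$ have $n'$ nodes. A node $v$ lies in an RR-set with probability $\Delta(v\mid\psi)/n'$. So the score increments of a candidate $v$ lie in $[0,1]$ and have mean

$$\mu_v=\frac{c_{\min}}{n'}\cdot\frac{\Delta(v\mid\psi)}{c(v)}.$$

Let $v^*$ attain the largest mean, $\mu=c_{\min}\rho(\psi)/n'\in(0,1]$. Imagine that sampling never stops, and consider the scores after

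$$r=\left\lceil\frac{T}{(1-\epsilon)\mu}\right\rceil\le\frac{T+1}{(1-\epsilon)\mu}$$

samples. Call a candidate $v$ *bad* if $r\mu_v\le T/(1+\epsilon)$. The node $v^*$ is not bad.

The score of $v^*$ is below $T$ with probability at most $e^{-\epsilon^2T/2}$. A given bad candidate has score at least $T$ with probability at most $e^{-\epsilon^2T/(3+3\epsilon)}$. Since $\epsilon\le1/4$, both bounds are at most $e^{-\epsilon^2T/4}=\epsilon/n$.

Scores never decrease. So with probability at least $1-\epsilon$, Race stops within $r$ samples and returns a candidate $u$ that is not bad. In that event, since $T\ge1/\epsilon$,

$$\mu_u>\frac{T}{(1+\epsilon)r}\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{T}{T+1}\,\mu\ge(1-\epsilon)^3\mu.$$

Hence $\mathbb E[\mu_u]\ge(1-\epsilon)^4\mu\ge(1-4\epsilon)\mu=\alpha\mu$, which is Definition 2.1.

**Time.** The final score of $v^*$ is below $T+1$. By Wald's identity, the expected number of samples is at most $(T+1)/\mu$. Reverse search generates an RR-set $R$ in time $O\big(\sum_{v\in R}(1+d_{\rm in}(v))\big)$, where $d_{\rm in}$ is the in-degree.

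If every node costs at most $B$, then every inactive $v$ has $\Delta(v\mid\psi)\le c_{\max}\rho(\psi)$. One sample therefore takes expected time $O\big((n+m)c_{\max}\rho(\psi)/n'\big)$. A second use of Wald's identity bounds the total by $O\big(T(n+m)c_{\max}/c_{\min}\big)$. ∎

### A.2 CASE Can Violate Definition 2.1

On an $n$-node graph, put $\ell=\ln n$. CASE [7, Algorithm 3] grows two collections of $r$ RR-sets each, for $r=2\ell,4\ell,8\ell,\dots$, which we round up to integers. Let $\Lambda_j(v)$ count the sets of collection $j$ that contain $v$. CASE picks a candidate $u$ maximizing $\Lambda_1(v)/c(v)$. It returns its current pick at the latest when

$$\frac{nL/r-1}{c(u)}\ge\alpha\max_{v\in V_B}\frac{n\Lambda_2(v)}{r\,c(v)},\qquad L=\Big(\sqrt{\Lambda_2(u)+2\ell/9}-\sqrt{\ell/2}\Big)^2-\frac{\ell}{18}. \tag{4}$$

Expanding the square and using $\sqrt{s+t}\le\sqrt s+\sqrt t$ gives $L\ge\Lambda_2(u)-\sqrt{2\ell\Lambda_2(u)}$.

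Take $\alpha=1/2$, $B=1$ and $n\ge8$. A hub $w$ has edges of probability $1$ to $n-2$ leaves, and all these nodes cost $1$. One further node $z$ is isolated and costs $n^{-2}$. Then $\rho(\emptyset)=n^2$, and every node other than $z$ has ratio at most $n$.

With probability $1-O(\log n/n)$, both of the following hold:

- none of the first $\lceil16\ell\rceil$ sets of either collection is rooted at $z$;
- the first two sets of collection 1 have different roots.

In this event all those sets contain $w$, and $w$ is the unique pick in every iteration up to $r=\lceil16\ell\rceil$. If that last iteration is reached, then $L\ge(1-8^{-1/2})r>0.64r$. The left side of (4) then exceeds $0.64n-1\ge n/2$, and the right side equals $n/2$. So CASE returns $w$.

The expected ratio of the output is therefore at most

$$n+n^2\cdot O(\log n/n)=O(n\log n),$$

which is less than $\alpha\rho(\emptyset)=n^2/2$ for large $n$. This refutes [7, Lemma 3.6]. It does not refute the guarantee for MAPLE with CASE, because $w$ is a good seed in this instance. ∎
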